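# Quadratic Lower Bounds for Subsample Annealing in the Two-Urn Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsample annealing runs a Gibbs sampler on a growing subsample whose members are continually exchanged with the rest of the data. Obermeyer, Glidden and Jonas state that, in a two-urn mixture model with $N$ datapoints, it cuts the cost of reaching total variation error $\epsilon$ from $N^2\log(1/\epsilon)$ to $N\log(1/\epsilon)$. We show that the second bound is false, because the exchange alters the distribution being sampled.

For every symmetric beta prior, and all urn weights that differ from the color frequencies, we find the exact limit of the linear schedule when its length $T$ satisfies $N\ll T\ll N^2$. The correlation $c$ between urn and color follows its posterior law tilted by $\sqrt{2-c^2}$. When $T\sim\tau N^2$ with $\tau$ large, the limiting error in $\mathbb Ec^2$ has order $1/\tau$, whereas for ordinary Gibbs sampling it is exponentially small in $\tau$.

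We also show that tuning the schedule cannot in general recover the speedup. For equal urn weights, equal color frequencies and a sufficiently strong fixed prior, every nonadaptive schedule that starts empty needs $\Omega(N^2)$ steps to get below a constant error.

## 1 Introduction

Subsampling is a common way to make Bayesian computation cheaper, and it usually introduces bias. Annealing promises to remove the bias by ending on the full dataset. Whether it does so depends on how much of the early error the final steps can correct.

The subsample annealing algorithm of Obermeyer, Glidden and Jonas [1] is a natural test. It splits a Gibbs update into a removal and an assignment, and lets the assigned datapoint differ from the removed one. This exchange is called *churn*. Theorem 2(b) of [1] states that, in a two-urn model, a linear growth schedule reaches total variation distance (TVD) $\epsilon$ in $O(N\log(1/\epsilon))$ steps. The argument treats the chain on a subsample as an accelerated copy of the chain on the full data.

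We show that the two chains have different diffusion limits. Churn adds a drift that does not disappear as the subsample grows, unless the subsample contains almost all of the data. By then the chain moves on the time scale $N^2$. We compute this drift and obtain two lower bounds.

* **The linear schedule.** Suppose the urn weights differ from the color frequencies. Then the schedule has a positive error floor throughout $N\ll T\ll N^2$. For small fixed $\epsilon$ and large $N$, its error still exceeds $\epsilon$ at a length of order $N^2/\epsilon$ (Theorem 3).
* **Every schedule.** In the symmetric model with a sufficiently strong fixed prior, every nonadaptive schedule that starts empty needs $\Omega(N^2)$ steps. The subsample may grow and shrink arbitrarily often (Theorem 5).

Section 2 defines the model and algorithm. Section 3 states the results, and Section 4 evaluates the bias at the parameters used in [1]. The proofs are in the appendices.

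## 2 Subsample Annealing in the Two-Urn Model

### 2.1 The Two-Urn Model

Each of $N$ balls comes from the left urn with known probability $p\in(0,1)$, and otherwise from the right urn. The urns produce red balls with probabilities $p_l$ and $p_r$, which have independent $\mathrm{Beta}(\alpha,\alpha)$ priors. We observe $rN$ red and $(1-r)N$ blue balls, and wish to sample the posterior assignment of balls to urns. The parameters $\alpha>0$, $p$ and $r\in(0,1)$ are fixed, and $N\to\infty$ through values for which $rN$ is an integer.

A state assigns $n\le N$ of the balls. Let $n_i$ be the counts in the four urn–color cells, and put
$$\theta=4\alpha,\qquad M=n+\theta,\qquad x_i=(n_i+\alpha)/M .$$
Thus $x$ is a $2\times2$ probability table. Standardize urn and color by
$$\zeta=\frac{1_{\rm left}-p}{\sqrt{p(1-p)}},\qquad \chi=\frac{1_{\rm red}-r}{\sqrt{r(1-r)}} .$$
Let $u,v,c$ be the means of $\zeta,\chi,\zeta\chi$ under $x$, and write $y=(u,v)$. If $x^\circ$ is the product table with margins $p$ and $r$, then
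$$x_i=x_i^\circ(1+u\zeta_i+v\chi_i+c\zeta_i\chi_i).$$

The tables with $y=0$ form a segment, which we call the *ridge*:
$$\xi_i(c)=x_i^\circ+\lambda_ic,\qquad \lambda_i=x_i^\circ\zeta_i\chi_i=\pm\sqrt{p(1-p)r(1-r)} .$$
Here $c$ ranges over the closed interval $I$ on which $\xi(c)\ge0$. On the ridge, $c$ is the correlation between urn and color.

We call the model *generic* if $p\notin\{r,1-r\}$. In that case exactly one cell vanishes at each end of the ridge, and $I\subset(-1,1)$.

### 2.2 Removal and Assignment

A *removal* unassigns a uniformly chosen assigned ball. An *assignment* picks a uniformly chosen unassigned ball and draws its urn from the collapsed Gibbs conditional. That is, the urn is drawn, given the ball's color, from the predictive table
$$\tilde x_i=x_i/(1+u\zeta_i).$$
A *churn step* is a removal followed by an assignment. At $n=N$ it is an ordinary Gibbs step.

We write $\mu$ for the mean of $\chi$ under $\tilde x$, and $\sigma$ for its mean over the unassigned balls.

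### 2.3 Schedules

A *schedule* is a sequence of removals and assignments, fixed in advance, that starts at $n=0$ and ends at $n=N$. Its length $T$ is the number of assignments. The linear schedule of [1] has a parameter $m$ and length $(m+1)N$:

```
Algorithm: linear schedule
  start with no balls assigned
  for level n = 1, ..., N:
      make one assignment
      make m churn steps
```

For comparison, *cold inference* draws all $N$ urn labels from the prior and then makes $T$ Gibbs steps.

## 3 Convergence Analysis

We first identify the slow variable and its continuum dynamics. We then treat (a) the linear schedule in every generic model and (b) all schedules in a symmetric model.

### 3.1 Interpretation of Churn

For $\beta\in[0,1]$, define a probability density on $I$ by
$$\pi_\beta(c)\ \propto\ \Big(1-\frac{1-\beta}{2-\beta}\,c^2\Big)^{1/2}\ \prod_{i=1}^4\xi_i(c)^{\alpha-1}. \tag{1}$$

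**Lemma 1.** *Suppose the model is generic, or $p=r=\frac12$ and $\alpha\ge1$. Then the posterior law of $c$ converges weakly to $\pi_1$.*

(The proof is in Appendix A.)

At subsample size $n$, the margins $y$ relax in order $n$ steps, while motion along the ridge takes order $n^2$ steps. The natural slow coordinate is $L=\sum_i\lambda_i\log x_i$, a multiple of the log odds ratio. Let $\Pi(x)\in I$ be the point whose ridge table has the same odds ratio as $x$.

To first order, an assignment changes $L$ in proportion to $-u(\sigma-\mu)$. This is the product of the urn imbalance and the error in the predicted color. Both factors are small, but their correlation accumulates over $n^2$ steps. Under churn it pushes $c$ toward zero, and so produces the first factor in (1).

### 3.2 Bias of the Linear Schedule

Define
$$D(c)=\Big(\sum_i\frac{\lambda_i^2}{\xi_i(c)}\Big)^{-1},\qquad \mathcal L_\beta f=\frac1{\pi_\beta}\big(\pi_\beta Df'\big)' .$$
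Let $P^\beta_s$ be the semigroup of this diffusion, with zero flux at the ends of $I$.

**Lemma 2.** *Suppose the model is generic. For $f\in C^\infty(I)$ and $\beta\in[0,1]$, there is a smooth function $F=f(\Pi)+O(|y|^2)$ on a fixed neighborhood of the ridge with the following property. For large $n=\beta N$, a churn step from $x$ to $x'$ satisfies*
$$\mathbb E[F(x')-F(x)\mid x]=\frac{\mathcal L_\beta f(\Pi)}{n^2}+O\Big(\big(|y|+|\bar\sigma|+n^{-1}\big)\big(|y|^2n^{-1}+n^{-2}\big)\Big).$$
*Here $\bar\sigma$ is the conditional mean, given $x$, of $\sigma$ after the removal. The constants are uniform in $\beta$ and over $C^4$-bounded sets of $f$.*

(The proof is in Appendix A.)

The argument in [1] requires $\mathcal L_\beta$ to be independent of $\beta$. Its actual dependence on $\beta$ has the following consequences.

**Theorem 3.** *Fix a generic model with any $\alpha>0$, and a smooth function $f$ on $\mathbb R$. Let $c$ be evaluated at the final state, and let $N\to\infty$.*

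*(a) For the linear schedule with $T/N\to\infty$ and $T/N^2\to0$, we have $\mathbb Ef(c)\to\pi_0(f)$, where $\pi_0\propto\sqrt{2-c^2}\,\pi_1$. Consequently*
$$\liminf\mathrm{TVD}\ \ge\ \epsilon_*:=\|\pi_0-\pi_1\|_{\rm TV}>0 .$$

*(b) For the linear schedule with $T/N^2\to\tau\in[1,\infty)$,*
$$\limsup\Big|\mathbb Ef(c)-\pi_1(f)+\frac{K(f)}{2\tau}\Big|\le\frac{C_f}{\tau^2},\qquad K(f)=\int_0^\infty\operatorname{Cov}_{\pi_1}(c^2,P^1_sf)\,ds .$$
*Moreover $K(c^2)>0$, so $\liminf\mathrm{TVD}\ge a/\tau$ for all large $\tau$.*

*(c) For cold inference with $T/N^2\to\tau\in[1,\infty)$,*
$$\limsup|\mathbb Ef(c)-\pi_1(f)|\le C_fe^{-\gamma\tau}.$$

*The constants $a,\gamma>0$ depend only on the model, and $C_f$ depends also on $f$.*

(The proof is in Appendix A.)

Part (a) allows $m$ to diverge arbitrarily slowly. A diagonal argument therefore gives $\liminf_N\mathrm{TVD}\ge\epsilon_*/2$ for every sufficiently large fixed $m$. Hence, whatever the constant $C$, a length of $CN\log(1/\epsilon)$ fails for small $\epsilon$.

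Parts (b) and (c) reverse the comparison with cold inference at high accuracy. In the large-$N$ limit, cold inference gets $\mathbb Ec^2$ to within $\epsilon$ in $O(N^2\log(1/\epsilon))$ steps. The linear schedule still misses it by more than $\epsilon$ at a length of order $N^2/\epsilon$.

### 3.3 A Quadratic Bound for Every Schedule

Theorem 3 leaves room for a better schedule. Fast growth and very small subsamples have biases of their own, and these might be tuned to cancel the bias of churn. We rule this out in the symmetric model, using an inequality that holds for any order of removals and assignments.

**Lemma 4.** *There are absolute constants $\theta_0$ and $C$ such that, if $p=r=\frac12$ and $\theta=4\alpha\ge\theta_0$, every schedule of length $T\le N^2/\theta^4$ ends with*
$$\mathbb Ec^2\le\frac1{\theta+1}+\frac3{2\theta^2}+\frac C{\theta^{5/2}} .$$

(The proof is in Appendix B.)

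The limiting posterior value is larger:
$$\pi_1(c^2)=\frac1{\theta-1}=\frac1{\theta+1}+\frac2{\theta^2-1}.$$

**Theorem 5.** *There is an absolute constant $\alpha_0$ with the following property. Let $p=r=\frac12$, fix $\alpha\ge\alpha_0$, and let $N$ be even and sufficiently large in terms of $\alpha$. Then every schedule of length at most $N^2/(4\alpha)^4$ has*
$$\mathrm{TVD}\ge\frac1{48\alpha^2}.$$
*The same holds for a random schedule, within this length, that is chosen independently of the run.*

(The proof is in Appendix B.)

The schedule may be tailored to $N$ and to all the model parameters.

## 4 A Numerical Example

Figure 2 of [1] uses $\alpha=\frac12$, $p=0.45$ and $r=0.4$, which is a generic model. Here $I\approx[-0.739,\,0.903]$. The factor $\sqrt{2-c^2}$ falls from $1.41$ at $c=0$ to about $1.21$ and $1.09$ at the two ends, where the posterior has its modes. Eight-point Gauss–Chebyshev quadrature gives $\epsilon_*\approx0.04$. This value is only an illustration and is not used in the proofs.

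In every generic model the tilt varies by a factor less than $\sqrt2$. Therefore
$$\epsilon_*\le\frac{2^{1/4}-1}{2^{1/4}+1}<0.09 .$$
So a histogram from a long linear schedule can look close to the posterior, even though lengthening the schedule no longer improves it.

## 5 Related Work

The algorithm, the model and the idea of a continuum analysis come from [1]. Van de Meent, Paige and Wood [2] also use subsample size as a temperature. Their samplers include Metropolis corrections and are not covered by our bounds.

Johndrow, Pillai and Smith [3] and Pillai, Smith and Zaman [4] prove lower bounds for subsampling MCMC and stochastic gradient Langevin dynamics. Those bounds cover many models and are roughly linear in $N$. Ours concern one algorithm in one model and are quadratic. Bias from minibatch noise is known for Hamiltonian Monte Carlo [5] and for differentiable annealed importance sampling [6]. Chehab et al. [7] give examples in which geometric tempering slows Langevin dynamics.

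The time scale $N^2$ is familiar for full-data Gibbs samplers. Ascolani, Manildo and Zanella [8] derive a Wright–Fisher limit on this scale when the target is a mixture prior. Jonasson [9] proves an $O(N^2\log N)$ mixing bound, from typical starting states, for a small topic model. Neither analysis involves churn.

Noise-induced drift along a manifold of equilibria is the subject of Katzenberger's theorem [10], which has been applied to population models [11] and to stochastic gradient descent [12]. We use that idea together with the perturbed test function method [13]. The Lyapunov function in Appendix B is built from the standard martingales of a Pólya urn. To our knowledge, the density (1) and the lower bounds are new.

## 6 Discussion

In the two-urn model, a churning subsample has its own equilibrium. The linear schedule approaches that equilibrium quickly, and removing the remaining bias takes quadratic time. Theorem 5 shows that no choice of subsample sizes gives a subquadratic guarantee at every accuracy for all parameters.

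The results have limits. The bound for every schedule is proved only for the symmetric model with large $\alpha$, and its error floor is small. The upper bounds in Theorem 3 concern smooth observables, while the lower bounds hold in TVD. We do not address the two-mode model or the predictive experiments of [1].

It remains open whether Theorem 5 extends to all parameters, or to schedules that react to the current state. Our bounds also do not apply to variants that reassign the removed ball, since those variants have no churn.

## Appendix A. Proofs for the linear schedule

We begin with one-step formulas that hold for all parameters. Let $e$ be the unit vector of the affected cell, and let $\bar x$ be the uniform table. A removal gives
$$x'=x-\frac{e-x}{M-1},\qquad \mathbb Ee=x+\frac\theta n(x-\bar x). \tag{2}$$
An assignment gives
$$x'=x+\frac{e-x}{M+1},\qquad \mathbb Ee=S,\qquad S_i=x_i\frac{1+\sigma\chi_i}{(1+u\zeta_i)(1+\mu\chi_i)} . \tag{3}$$

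The tables $x$ and $\tilde x$ share the regression $\mathbb E[\chi\mid\zeta]=\mu+\delta\zeta$. Thus
$$\delta=\frac{c-uv}{\operatorname{Var}_x\zeta},\qquad\mu=v-\delta u .$$
Put $h=\delta/\operatorname{Var}_{\tilde x}\chi$. The newly assigned ball satisfies $\mathbb E[\zeta\mid\chi]=h(\chi-\mu)$. The slope $h$ is bounded, and $h\delta\in[0,1]$ is the squared correlation under $\tilde x$.

The drift $b=S-x$ satisfies
$$b_u=h(\sigma-\mu)-u,\qquad b_v=\sigma-v,\qquad \nabla L\cdot b=\frac{-u(\sigma-\mu)}{\operatorname{Var}_x\zeta\ \operatorname{Var}_{\tilde x}\chi}. \tag{4}$$
For the last identity, factor $\sum_i\lambda_iS_i/x_i$ over urn and color. Then use $\zeta/(1+u\zeta)=(\zeta-u)/\operatorname{Var}_x\zeta$ and the corresponding identity for $\chi$.

At every time, the assigned balls form a uniform subset of size $n$. Hoeffding's inequality for sampling without replacement [14] gives
$$\mathbb P(|v|>a)\le Ce^{-a^2n/C},\qquad \mathbb E|v|^j=O(n^{-j/2}). \tag{5}$$
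The sum $V$ of $\chi$ over the assigned balls has $\mathbb EV^2=n(N-n)/(N-1)$, and $\sigma=-V/(N-n)$. Hence
$$(N-n)\sigma+nv=O(1),\qquad \|\bar\sigma\|_2\le\frac{\sqrt{N-n}}{N-n+1}. \tag{6}$$
Constants in this appendix may depend on $\alpha,p,r$.

**Proof of Lemma 1.** The likelihood depends only on $\bar p=pp_l+(1-p)p_r$. For $\bar p$ near $r$, parametrize its level segment affinely by $t\in[0,1]$. Under either hypothesis, the prior density in $(t,\bar p)$ is positive and continuous for $0<t<1$. It is also bounded by $C(t(1-t))^{\min(\alpha,1)-1}$.

So $\bar p$ concentrates at $r$, and by dominated convergence the posterior of $(p_l,p_r)$ tends to the prior conditioned on $\bar p=r$. Given $(p_l,p_r)$, the labels are independent. By the law of large numbers, $x$ approaches the table with cells
$$pp_l,\quad p(1-p_l),\quad(1-p)p_r,\quad(1-p)(1-p_r).$$
On $\bar p=r$ this table is $\xi(c)$, and the prior density is proportional to $\prod_i\xi_i(c)^{\alpha-1}$. ∎

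For the rest of this appendix the model is generic.

**Proof of Lemma 2.** Number the cells so that $\lambda_1=\lambda_4>0$. Then $\Pi$ is the root in $I$ of
$$x_1x_4\,\xi_2(\Pi)\xi_3(\Pi)-x_2x_3\,\xi_1(\Pi)\xi_4(\Pi)=0 .$$
On the ridge, the derivative in $\Pi$ is $-\lambda_1\sum_i\prod_{j\ne i}x_j$. This is nonzero because at most one cell vanishes. So $\Pi$ extends smoothly to a neighborhood of the closed ridge, and $\Pi=c+O(|y|)$. Since $\frac d{dc}L(\xi(c))=1/D$, we have $\nabla\Pi=D(\Pi)\nabla L$.

Define
$$\omega=\frac{1-\beta}{2-\beta-(1-\beta)c^2},\qquad A=\frac1{1-c^2}-\omega,$$
$$Q(c,u,v)=-\frac{cu^2}{2(1-c^2)}+A\Big(uv-\frac{cv^2}2\Big).$$
By (1),
$$\mathcal L_\beta f=\mathcal L_1f-c\,\omega Df'. \tag{7}$$
Take
$$F=f(\Pi)+(Df')(\Pi)\,Q(\Pi,u,v).$$

*The fast drift cancels.* Write $\simeq$ for equality up to $O(|y|^3)+\sigma R(x)$, where $R$ is smooth and $O(|y|^2)$. We have $h=c+O(|y|)$ and $\mu=v-cu+O(|y|^2)$. By (4), $\nabla F\cdot b\simeq(Df')(\Pi)B$, where
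$$\begin{aligned}
B&=-u(\sigma-v+cu)+\Big(Av-\frac{cu}{1-c^2}\Big)\big(c(\sigma-v)-(1-c^2)u\big)+A(u-cv)(\sigma-v)\\
&=-u\,\frac{(1-\beta)\sigma+\beta v}{2-\beta-(1-\beta)c^2}.
\end{aligned}$$
By (6), $B=O(|y|/N)$ whenever $\beta=n/N+O(1/N)$.

*One step.* Put $\Gamma=\operatorname{diag}(x)-xx^{\mathsf T}$. By (3), $S-x$ is $O(|y|)$ plus $\sigma$ times a smooth function. Taylor expansion shows that an assignment changes $F$ in mean by
$$\frac{\operatorname{tr}(\Gamma\nabla^2F)}{2n^2}+\sigma\Big(\frac Rn+\frac{R_0}{n^2}\Big)+O\Big(\frac{|y|^3}n+\frac{|y|}{n^2}+\frac1{n^3}\Big), \tag{8}$$
with $R_0$ smooth. By (2), a removal changes it in mean by
$$n^{-2}\big[\theta\nabla F\cdot(\bar x-x)+\tfrac12\operatorname{tr}(\Gamma\nabla^2F)\big]+O(n^{-3}).$$

In a churn step, we may evaluate the smooth coefficients in (8) at the state before the removal. Since $\nabla R=O(|y|)$, the resulting error is of the size already shown. Averaging over the removal then replaces $\sigma$ by $\bar\sigma$. This gives the stated error, with main term $n^{-2}\mathcal WF(\xi(\Pi))$, where
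$$\mathcal WF=\theta\nabla F\cdot(\bar x-x)+\operatorname{tr}(\Gamma\nabla^2F).$$

*The main term.* On the interior of the ridge,
$$\mathcal WL=(\alpha-1)\sum_i\lambda_i/\xi_i=(\log\pi_1)',\qquad\nabla L^{\mathsf T}\Gamma\nabla L=1/D .$$
The chain rule gives $\mathcal W[f(\Pi)]=\mathcal L_1f$. The variables $\zeta,\chi$ have unit variances and covariance $c$ there. So the second part of $F$ contributes
$$Df'\,(Q_{uu}+2cQ_{uv}+Q_{vv})=-c\,\omega Df' .$$
By (7), $\mathcal WF=\mathcal L_\beta f$. The identity extends to the endpoints by continuity. ∎

The next two lemmas control the ends of the ridge and the distance from it.

**Lemma 6.** *Let $\beta\in\{0,1\}$. There is $\gamma>0$ such that, for every $j$ and some $j'$,*
$$\|P_s^\beta f-\pi_\beta(f)\|_{C^j}\le C_je^{-\gamma s}\|f\|_{C^{j'}}\qquad(s\ge0).$$
*Also $K(c^2)>0$.*

**Proof.** Drop the index $\beta$. For mean-zero $f\in L^2(\pi)$, let $Gf$ be the mean-zero function with
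$$\pi D\,(Gf)'(c)=-\int_{\min I}^cf\pi .$$
At distance $t$ from either endpoint, $\pi=t^{\alpha-1}w(t)$ and $D=t\,d(t)$, with $w,d$ smooth and positive. There
$$\frac d{dt}Gf=-\frac1{w(t)d(t)}\int_0^1z^{\alpha-1}(wf)(zt)\,dz .$$
This formula has three consequences.

* $G$ maps $C^j$ boundedly into $C^{j+1}$.
* If $\|f\|_2\le1$, then $|(Gf)'|\le Ct^{-\alpha/2}$ and $|Gf|\le Ct^{-(\alpha-1)_+/2}$. So $G$ is compact on $L^2$, by Arzelà–Ascoli and dominated convergence.
* If $|f|\le t^{-a}$ with $0\le a<\alpha$, then $|Gf|\le Ct^{-(a-1/2)_+}$.

Together these show that, for each $j$, some power $G^k$ maps $L^2$ boundedly into $C^j$.

Integration by parts gives $\pi(g\,Gf)=\pi(D(Gf)'(Gg)')$. So $G$ is self-adjoint, positive and injective. On mean-zero functions, $P_s=\exp(-sG^{-1})$ has $L^2$ norm at most $e^{-s/\|G\|}$.

If $f$ is smooth and has mean zero, then so does $\mathcal Lf$, and $G\mathcal Lf=-f$. Hence $P_sf=G^kP_s(-\mathcal L)^kf$, which proves the bound. Finally, $K(c^2)=\pi_1(g\,Gg)>0$ for $g=c^2-\pi_1(c^2)$. ∎

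Index time by assignments. Fix a neighborhood $\mathcal N=\{|y|\le\eta\}$ on which Lemma 2 applies, $h$ is smooth, and $h\delta$ is bounded away from $1$.

**Lemma 7.** *For the linear schedule, suppose $m\to\infty$ and $m=O(N)$, and put $n_0=\lceil m^{1/4}\rceil$. From level $n_0+2$ onward there are decreasing events $\Omega_t$, each determined by time $t$, such that $\inf_t\mathbb P(\Omega_t)\to1$, $x_t\in\mathcal N$ on $\Omega_t$, and*
$$\mathbb E[|y_t|^{12};\Omega_t]=O(n^{-6}).$$
*The same holds at all times for cold inference with $T=O(N^2)$.*

**Proof.** *Reaching the ridge.* Work at level $n=n_0$, where $\sigma=O(n/N)=O(1/n)$. Observe the chain after each removal, so that one cycle is an assignment followed by a removal. By (2)–(4), the drift of $u^2$ over a cycle is
$$-\frac2n(1-h\delta)u^2+O(|v|/n+n^{-2}).$$

Fix $\eta'>0$. On $\{|u|>\eta'\}$, the quantity $(1-h\delta)u^2+|v|$ is bounded below outside any neighborhoods of two tables. These are the tables with $v=0$ that put the two colors in separate urns.

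At each of these tables, the ratio $S_i/x_i$ in (3), with $\sigma=0$, equals $1$ on the occupied cells. On the empty cells it takes two reciprocal values, which differ from $1$ by genericity. Let $i_1,i_2$ be the empty cells with ratio above $1$, one for each table. Each of them is occupied in the other table.

Put $H(k)=\sum_{j=1}^k(j+k_0)^{-1}$. If $n_i=k$, then $n$ times the drift of $H(n_i)$ is at least
$$\frac{(n-1)S_i}{k+1+k_0}-\frac k{k+k_0},\qquad\text{where}\quad (n-1)S_i=\frac{S_i}{x_i}(k+\alpha)\big(1-O(1/n)\big).$$
This is always at least $-1$. For a large fixed $k_0$ and $i\in\{i_1,i_2\}$, it exceeds a positive constant near the table in which $i$ is empty. Near the other table it is arbitrarily close to zero for large $n$.

Hence, for a large constant $\Lambda$, the function
$$\Phi=\Lambda u^2-H(n_{i_1})-H(n_{i_2})$$
has drift at most $-a/n+O(|v|/n+n^{-2})$ on $\{|u|>\eta'\}$, for some $a>0$. The range of $\Phi$ is $O(\log n)$. By optional stopping and (5), the probability that $|u|>\eta'$ throughout the level is
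$$O(n\log n/m+n^{-1/2})=o(1).$$

By (5) and a union bound, with probability $1-o(1)$ we also have $|v|\le\eta'$ from level $n_0$ onward. Letting $\eta'\to0$ slowly, we obtain a stopping time $t_0$ at which $|y|=o(1)$, and which occurs in level $n_0$ with probability $1-o(1)$.

*Staying near the ridge.* Put $w=u-hv$. On $\mathcal N$, the terms in $\sigma$ in (4) cancel to give
$$\nabla w\cdot b=-(1-h\delta)w+O(|v|).$$
Taylor expansion and Young's inequality show that an assignment, together with its preceding removal if there is one, satisfies
$$\mathbb E[w'^{12}-w^{12}\mid x]\le-\frac anw^{12}+\frac Cn(v^{12}+n^{-6}). \tag{9}$$

Let $\Omega_t$ be the event that $t_0$ occurs and the chain stays in $\mathcal N$ from $t_0$ to $t$. Sum (9) up to the first exit or the end of the schedule. The stopped value of $w^{12}$ has mean at most
$$o(1)+Cm\sum_{n\ge n_0}n^{-7}=o(1).$$
An exit with $|v|=o(1)$ requires $|w|\ge\eta/2$. So exit has probability $o(1)$.

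Finally, $z_t=\mathbb E[w_t^{12};\Omega_t]$ obeys $z_{t+1}\le(1-a/n)z_t+Cn^{-7}$. It is $O(n^{-6})$ by the end of level $n_0+1$. This persists, since each later level contracts by $(1-a/n)^m$ while $n^6$ grows by a factor $1+O(1/n)$. Now use (5).

For cold inference, $\mathbb E|y|^{12}=O(N^{-6})$ at the start. The argument from (9) applies with $t_0=0$, and the accumulated error is $O(TN^{-7})$. ∎

**Proof of Theorem 3.** Let $s_t$ be the sum of $n^{-2}$ over the churn steps after time $t$. For the linear schedule,
$$s_t=m(1/n-1/N)+O(m/n^2).$$
Fix $s_{\max}$ and consider the window $s_t\le s_{\max}$. In it, $n$ is at least a constant multiple of $m$, so Lemma 7 applies. Expectations at time $t$ are restricted to $\Omega_t$.

Take $t'$ in the window and $*\in\{0,1\}$. Apply Lemma 2 to $f_t=P^*_{s_t-s_{t'}}f$, and telescope from the start of the window to $t'$. With Lemma 6 this gives
$$\mathbb Ef(\Pi_{t'})=\pi_*(f)+O\big(e^{-\gamma(s_{\max}-s_{t'})}\big)+\sum_t\frac{\mathbb E[(\mathcal L_{\beta_t}-\mathcal L_*)f_t(\Pi_t)]}{n_t^2}+o(1), \tag{10}$$
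where the sum runs over the intervening churn steps.

The $o(1)$ is uniform in $t'$ and over bounded sets of $f$ in a suitable $C^j$. It collects four errors.

* The errors in Lemma 2 total $O\big(\sum n^{-2}(n^{-1/2}+\|\bar\sigma\|_2)\big)$. By (6), $\|\bar\sigma\|_2\le N^{-1/4}$ except on the last $\sqrt N$ levels. Those levels contribute $O(N^{-1/2})$.
* The initial assignment of a level and the change in $\beta$ contribute $O(n^{-2})$ per level, by (8) and the smoothness of $Q$ in $\beta$.
* Replacing $f_t$ by $f_{t+1}$ changes $F$ by $-n^{-2}\mathcal L_*f_t(\Pi)$, with mean error $O(n^{-3})$.
* The total probability lost from the events $\Omega_t$ is $o(1)$.

At the final time, $c-\Pi\to0$ in probability.

(a) Take $*=0$ and $t'$ final. By (7), $|(\mathcal L_\beta-\mathcal L_0)f_t|\le C\beta$. The sum in (10) is therefore $O\big((m/N)\log(N/m)\big)=o(1)$. Let $N\to\infty$ and then $s_{\max}\to\infty$. The TVD bound follows from Lemma 1 and the lower semicontinuity of total variation under weak convergence.

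(b) Take $*=1$. Now $\beta_t=\tau/(\tau+s_t)+o(1)$. Up to $o(1)$,
$$0\le\omega\le s_t/\tau,\qquad\omega=s_t/\tau+O(s_t^2/\tau^2).$$
Use the first bound in (10), with an arbitrarily long window. For smooth $g$ and bounded $s_t$ it gives
$$|\mathbb Eg(\Pi_t)-\pi_1(g)|\le C\|g\|_{C^j}(1+s_t)/\tau+o(1).$$

Apply this to $g=cD(P^1_{s_t}f)'$, whose $C^j$ norm is $O(e^{-\gamma s_t})$. Substitute into (10) at the final time, and let $s_{\max}\to\infty$. Every limit point of $\mathbb Ef(c)-\pi_1(f)$ equals
$$-\frac1\tau\int_0^\infty s\,\pi_1\big(cD(P_s^1f)'\big)\,ds+O(\tau^{-2}).$$
Integration by parts in $c$ gives
$$\pi_1\big(cD(P_s^1f)'\big)=-\tfrac12\tfrac d{ds}\operatorname{Cov}_{\pi_1}(c^2,P_s^1f).$$
Integration by parts in $s$ then yields $-K(f)/(2\tau)$. For the TVD bound, take $f=c^2$, which is bounded on the state space, and use Lemmas 1 and 6.

(c) Apply the same telescoping to the whole cold run. Here $\beta=1$ and $\bar\sigma=0$, so the sum in (10) vanishes. The window has length $\tau+o(1)$. ∎

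## Appendix B. Proofs for arbitrary schedules

Let $p=r=\frac12$, let $\theta$ be large, and assume $T\le N^2/\theta^4$. Since $T\ge N$, we have $N\ge\theta^4$. All constants in this appendix are absolute. Time now counts single operations, and a prime denotes the value after one operation.

Here $\zeta,\chi\in\{\pm1\}$, and $Mu,Mv,Mc$ are the sums of $\zeta,\chi,\zeta\chi$ over the assigned balls. Put $q=c^2+|y|^2$. Since $\sigma=-Mv/(N-n)$,
$$\sigma v\le0,\qquad|\sigma|\le2M/N,\qquad\mathbb E|\sigma v|\le2/N. \tag{11}$$

Give each operation a discount factor. It is $\rho=1$ for an assignment, and
$$\rho=\frac{(n-2)_+(M+1)}{n(M-1)}$$
for a removal from size $n$. Put $\kappa=1-\rho$. For a removal with $n\ge2$, we have $\kappa=2(\theta+1)/(n(M-1))$. Thus $\kappa\asymp\theta/(nM)$ for all removals.

For a sequence $\varepsilon$, define
$$\langle\varepsilon\rangle_t=\sum_{s<t}\varepsilon_s\prod_{s<j<t}\rho_j .$$
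Let $\langle\varepsilon\rangle^+_t$ be the same sum restricted to assignments. Telescoping gives $\langle\kappa\rangle_t\le1$.

**Lemma 8.** *For each fixed $j\ge0$, uniformly over times and schedules,*
$$\mathbb Eq^j=O(\theta^{-j}),\qquad\big\langle\mathbb E[|y|^2q^j]/M\big\rangle^+_t=O(\theta^{-j-1}).$$

**Proof.** Let $k=\alpha/100$. Let $\Theta$ be Dirichlet with parameters $n_i+\alpha$, and let $\Theta_\pm$ be its urn totals. Define a function of the state by $\Psi=\Psi_4\Psi_2$, where
$$\Psi_4=\mathbb E_\Theta\prod_{i=1}^4(4\Theta_i)^{-k},\qquad\Psi_2=\mathbb E_\Theta\prod_\pm(2\Theta_\pm)^{-2k}.$$
Jensen's inequality gives
$$\Psi\ge\prod_i(4x_i)^{-k}\ge e^{kq/2}.$$
Both factors of $\Psi$ are ratios of gamma functions. The estimate $\Gamma'(t)/\Gamma(t)=\log t+O(1/t)$ shows that $\log\Psi=O(1+kq)$ when $q\le1/100$.

*Assignments.* Put
$$z=\frac{4k}M,\qquad z_\zeta=\frac z{1+\zeta u},\qquad\bar z=\frac z{1-u^2},\qquad z_*=\bar z(1+u^2),\qquad\phi=\frac{\sigma-\mu}{1-\mu^2}.$$
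Then $z_\zeta,\bar z\le1/100$. Adding a ball to cell $i$ multiplies $\Psi$ by
$$(1-z)^{-2}\Big(1-\frac k{n_i+\alpha}\Big)(1-z_{\zeta_i}).$$
Averaging with (3) gives
$$\begin{aligned}
(1-z)^2\,\frac{\mathbb E[\Psi'\mid x]}\Psi&=\frac12\sum_{\zeta=\pm1}(1-z_\zeta)\big(1-z_\zeta+\phi(\delta\zeta+\mu z_\zeta)\big)\\
&=(1-z)^2+\bar z\big[-2u^2+\bar zu^2(3-u^2)+\phi(v-z_*\mu)\big].
\end{aligned}$$

Let $\nu=\mu^2/(1-\mu^2)$. Since $v=\mu+\delta u$ and $|\delta|\le1-|\mu|$,
$$\frac{\mu v}{1-\mu^2}\ge\nu-|u\mu|\ge\frac{\nu-u^2}2 .$$
Splitting according to whether $|\mu|\ge8z_*|\sigma|$ gives
$$\frac{z_*|\sigma\mu|}{1-\mu^2}\le\frac\nu8+9z_*^2\sigma^2\le\frac\nu8+\frac{u^2}{100}+\frac{C\theta^2}{N^2}.$$
The last step uses $z_*=z+2\bar zu^2$ and (11).

Since $\sigma v\le0$, the square bracket is at most $-u^2-\nu/4+C\theta^2/N^2$. Also $|y|^2\le3u^2+2\nu$. Therefore
$$\mathbb E[\Psi'\mid x]\le\Psi\Big(1-\frac{k|y|^2}{2M}+\frac{C\theta^2}{N^2}\Big). \tag{12}$$

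*Removals.* Treat the two factors together. For $g\in\{2,4\}$, let $n_i$ denote the counts of the $g$ groups, which are urns or cells. Put
$$\ell=4k/g,\qquad d_i=n_i+\theta/g-1-\ell,\qquad d=\sum_id_i,$$
$$\Delta_g=\sum_i\Big(\frac d{d_i}-g\Big)=\sum_i\frac{(d-gd_i)^2}{d\,d_i}.$$
Removal from group $i$ multiplies $\Psi_g$ by $1+X_g$, where
$$X_g=\frac\ell{M-1}\Big(\frac{d+g-1}{d_i}-g\Big).$$
Using $\sum_id_i(d/d_i-g)=0$ and $0\le n_i\le d_i$, we get
$$\mathbb E\big[X_g+\tfrac12X_g^2\,\big|\,x\big]\le\frac\ell{n(M-1)}\big(C-(\theta/g-1-2\ell)\Delta_g\big).$$

Now $\Delta_2\ge0$, $\Delta_4\ge4q$ and $X_2X_4\le(X_2^2+X_4^2)/2$. So
$$\mathbb E[\Psi'\mid x]\le\Psi\big(1+\kappa(C-\theta q/C)\big).$$
Since $\Psi$ is bounded wherever $\theta q$ is bounded, this implies
$$\mathbb E[\Psi'\mid x]\le\rho\Psi+C\kappa. \tag{13}$$

Initially $\Psi=O(1)$, and $T\theta^2/N^2\le1$. Thus (12) and (13) give $\mathbb E\Psi=O(1)$ at all times. Iterating them again while keeping the negative term gives $\langle\theta\,\mathbb E[|y|^2\Psi]/M\rangle^+_t=O(1)$. Both claims follow from $(\theta q)^j\le C_j\Psi$. ∎

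**Proof of Lemma 4.** We track moments of degree two, four and three, in that order.

*Error terms.* Write $\mathcal E_a$ for any sequence $\varepsilon$ with $\sup_t\langle|\varepsilon|\rangle_t=O(\theta^{-a})$, and put $\mathcal E=\mathcal E_{5/2}$. For $1\le a\le5/2$, each of
$$\theta^{-a}\kappa,\qquad\frac{\theta^{1-a}}{M^2},\qquad\frac1{MN},\qquad\frac{\mathbb E[|y|^2q^{a-1}]}M\ \text{ on assignments} \tag{14}$$
is $\mathcal E_a$.

The first follows from $\langle\kappa\rangle\le1$, and the last is Lemma 8. For the second, removals are covered by the first. The ratio $n/M\le1$ gains $\theta/(M(M+1))$ on an assignment and retains at least a fraction $\rho$ on a removal, so $\langle M^{-2}\rangle^+=O(1/\theta)$. For the third, use
$$\frac1{MN}\le\frac{\theta^{-3/2}}{M^2}+\frac{\theta^{3/2}}{N^2},$$
and note that there are at most $2T$ operations.

By (11), $\mathbb E|\sigma v|/M$ and $\mathbb E|\sigma|/M^2$ are also $\mathcal E$ on assignments.

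*Contraction.* Suppose $z_t\ge0$ and $z_0=0$. Suppose also that $z'\le(1-2/M)z+\varepsilon$ on assignments and $z'\le\rho z+\varepsilon$ on removals. Iteration gives
$$z_t+2\langle z/M\rangle_t^+\le\langle\varepsilon\rangle_t. \tag{15}$$

On removals, the degree-$j$ quantities below are multiplied by
$$r_j=(1-j/n)\big(M/(M-1)\big)^j.$$
For $n\ge5$ we have $0\le r_4\le r_3\le r_2\le\rho+2M^{-2}$. For $n\le4$, we have $\kappa\asymp1$, and those quantities are $O(\theta^{-j})$ before and after the removal. So in applying (15) we may replace $r_j$ by $\rho$. The error is $\mathcal E_2$ for $j=2$, and $\mathcal E$ for $j=3,4$.

*Expansions.* Let $e_c,e_u,e_v$ be the conditional means of $\zeta\chi,\zeta,\chi$ for a newly assigned ball. They equal $h(1-\sigma\mu)$, $h(\sigma-\mu)$ and $\sigma$. Here $\delta=(c-uv)/(1-u^2)$ and
$$h=\frac\delta{1-\mu^2}=c-uv+c|y|^2+O(|y|^2q).$$
Consequently
$$\begin{aligned}
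e_c&=c-uv+c|y|^2+\sigma uc^2+O(|y|^2q+|\sigma v|),\\
e_u&=-cv+\sigma c+O(|y|q+|\sigma v|).
\end{aligned} \tag{16}$$
These bounds hold on the whole state space. For $|y|\le1/4$ the denominators are bounded away from zero, and for $|y|>1/4$ the bounds are trivial.

For $j\in\{1,3\}$, put $J_j=\mathbb E[uvc^j]$ and $a=1+j/2$. Taylor expansion with (2), (14) and (16) gives
$$J_j'-J_j=1_{\rm assign}\,\mathbb E[\sigma uc^j]/M+\mathcal E_a. \tag{17}$$
Moreover $J_j=O(\theta^{-a})$, and both $\kappa J_j$ and $1_{\rm assign}J_j/M$ are $\mathcal E_a$. We can therefore remove a term $2\,\mathbb E[\sigma uc^j]/M$ from any recursion below by subtracting $2J_j$ from the quantity being tracked. This adds only $\mathcal E_a$ to the error.

*Step 1: second moments.* Define
$$Z=\frac{M^2\,\mathbb Ec^2-nM/(\theta+1)}{M(M+1)} .$$
Expanding $(Mc\pm\zeta\chi)^2$ shows that $Z'=\rho Z$ on removals, and that
$$Z'=Z+\frac{2M}{(M+1)(M+2)}\,\mathbb E[c(e_c-c)]$$
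on assignments. By (16) and (17),
$$Z_t=2\Big\langle\frac{\mathbb E[c^2|y|^2]-J_1}M\Big\rangle_t^++O(\theta^{-5/2}). \tag{18}$$
In particular, $Z=O(\theta^{-3/2})$ by Lemma 8.

For $w\in\{c,u,v\}$, write $\hat w=w^2-n/M^2$. A removal multiplies $\mathbb E\hat u$ by $r_2$. An assignment gives
$$\mathbb E\hat u'=\Big(\frac M{M+1}\Big)^2\mathbb E\Big[\hat u+\frac{2ue_u}M\Big]=\Big(1-\frac2M\Big)\mathbb E\hat u+\frac{2\,\mathbb E[\sigma uc]}M+\mathcal E_{3/2}.$$
Apply (15) to $|\mathbb E\hat u-2J_1|$. The hypergeometric variance gives $\mathbb E\hat v=O(1/N)$ directly. Thus, at all times,
$$\mathbb Ec^2=\frac n{\theta M}+O(\theta^{-3/2}),\qquad\mathbb E\hat u,\ \mathbb E\hat v=O(\theta^{-3/2}). \tag{19}$$

*Step 2: fourth moments.* Let $(w_1,w_2,w_3)$ be an ordering of $(c,u,v)$. The product of any two of $\zeta\chi,\zeta,\chi$ is the third. Expanding the squares, a removal gives
$$\mathbb E(\hat w_1\hat w_2)'=r_4\,\mathbb E\hat w_1\hat w_2+\frac4{(M-1)^4}\,\mathbb E\Big[\frac{M^3cuv-M^2(w_1^2+w_2^2)}n+1\Big].$$
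The last term is $O(\kappa\theta^{-5/2})$, so it is $\mathcal E$. An assignment gives
$$\mathbb E(\hat w_1\hat w_2)'=\Big(\frac M{M+1}\Big)^4\mathbb E\Big[\hat w_1\hat w_2+\frac2M\big(w_1e_{w_1}\hat w_2+w_2e_{w_2}\hat w_1\big)+\frac{4w_1w_2e_{w_3}}{M^2}\Big].$$
Its last term is $\mathcal E$, because $e_{w_3}=O(q^{1/2}+|\sigma|)$. For the middle terms, use
$$ce_c=\hat c+\frac n{M^2}+O(q^{3/2}+|\sigma v|),\qquad ue_u=\sigma uc+O(|y|^2q^{1/2}+|\sigma v|),\qquad ve_v=\sigma v .$$
With (14) and (19), the assignment recursions become
$$\begin{aligned}
\mathbb E(\hat c\hat u)'&=(1-2/M)\,\mathbb E\hat c\hat u+2\,\mathbb E[\sigma uc^3]/M+\mathcal E,\\
\mathbb E(\hat c\hat v)'&=(1-2/M)\,\mathbb E\hat c\hat v+\mathcal E,\\
\mathbb E(\hat u\hat v)'&=(1-4/M)\,\mathbb E\hat u\hat v+\mathcal E .
\end{aligned}$$
By (15) and (17), each $\mathbb E[\hat w_1\hat w_2]/M$ is $\mathcal E$ on assignments. Combining this with (19), on assignments we have
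$$\frac{\mathbb E[c^2u^2]}M,\ \frac{\mathbb E[c^2v^2]}M=\frac{n^2}{\theta M^4}+\mathcal E,\qquad\frac{\mathbb E[u^2v^2]}M=\frac{n^2}{M^5}+\mathcal E. \tag{20}$$

*Step 3: the third moment.* Write $J=J_1=\mathbb E[cuv]$. An assignment gives exactly
$$J'=\Big(\frac M{M+1}\Big)^3\mathbb E\Big[cuv+\frac{e_cuv+e_ucv+\sigma cu}M+\frac{ce_c+ue_u+ve_v}{M^2}+\frac1{M^3}\Big].$$
Here $\mathbb E[\sigma cu]/M=-J/(N-n)$. Substituting (16), (19) and (20) gives
$$J'=\Big(\frac M{M+1}\Big)^3\Big[\Big(1+\frac1M-\frac1{N-n}\Big)J+\frac{1+n/M-n^2/M^2}{M^3}\Big]+\mathcal E. \tag{21}$$
The coefficient of $J$ lies in $[0,\,1-2/M+O(M^{-2})]$, and $1+n/M-n^2/M^2\ge1$.

By direct expansion and (19), a removal gives
$$J'=r_3J+\frac{M^2\,\mathbb Eq/n-1}{(M-1)^3}=r_3J+\frac{M/\theta+1}{(M-1)^3}+\mathcal E. \tag{22}$$

We compare $J$ with
$$\bar J=\Big(1-\frac nN\Big)\frac n{\theta M^2},$$
using the identities
$$\frac{n(M+1)}\theta+1=\frac{(n+1)(M+1)}\theta-\frac{n+1}\theta,$$
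$$\frac{(n-3)M}\theta+\frac M\theta+1=\frac{(n-1)(M-1)}\theta-\frac1\theta .$$
Replace $J$ by $\bar J$ on the right of (21). By the first identity, the result is at least $\bar J'-n/(\theta M^3)+\mathcal E$. Do the same in (22). By the second identity, the result is at least $\bar J'+\mathcal E$. In these comparisons, the term $\bar J/(N-n)$ and the change in $1-n/N$ each contribute $O(1/(MN))$.

So (15) applies to $(\bar J-J)_+$, with $\varepsilon=1_{\rm assign}\,n/(\theta M^3)+\mathcal E$. Put $\Sigma=\langle n/(\theta M^3)\rangle^+$. Then
$$\big\langle(\bar J-J)_+/M\big\rangle^+\le\Sigma/2+O(\theta^{-5/2}).$$
Also $\langle\bar J/M\rangle^+=\Sigma+O(\theta^{-5/2})$. Therefore
$$\langle J/M\rangle^+\ge\Sigma/2-O(\theta^{-5/2}). \tag{23}$$

*Step 4: conclusion.* By (20) and $n\le M$,
$$\big\langle\mathbb E[c^2|y|^2]/M\big\rangle^+\le2\Sigma+O(\theta^{-5/2}).$$
Together with (18) and (23), this gives $Z\le3\Sigma+O(\theta^{-5/2})$.

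It remains to bound $\Sigma$. The ratio $n(n-1)/(M(M+1))$ starts at zero and never exceeds $1$. A removal multiplies it by exactly $\rho$, and an assignment increases it by
$$\frac{2n(\theta+1)}{M(M+1)(M+2)} .$$
Hence $\Sigma\le1/(2\theta^2)+O(\theta^{-3})$ for every schedule. Finally,
$$\mathbb Ec^2=\frac n{(\theta+1)M}+\frac{M+1}MZ\le\frac1{\theta+1}+\frac3{2\theta^2}+O(\theta^{-5/2}).\qquad∎$$

**Proof of Theorem 5.** For $p=r=\frac12$, we have $\pi_1(c)\propto(1-c^2)^{2\alpha-2}$ on $[-1,1]$. So $\pi_1(c^2)=1/(\theta-1)$.

By Lemmas 1 and 4, the posterior mean of $c^2$ exceeds its mean under the schedule by at least
$$\frac1{2\theta^2}-\frac C{\theta^{5/2}}-o(1),$$
where the $o(1)$ does not depend on the schedule. For large $\theta$, and then large $N$, this is at least $1/(3\theta^2)=1/(48\alpha^2)$. Since $0\le c^2\le1$, the difference is a lower bound on the TVD.

Lemma 4 is preserved under averaging over schedules, which gives the claim for random schedules. ∎
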